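\documentclass[leqno]{amsart}
\usepackage{amssymb, amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Radial solitons and the peak of the GUE density]{Radial solitons in repulsive potentials\\ and the peak of the GUE density:\\ two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give simpler proofs of both main theorems of Killip and Vi\c{s}an \cite{KV}, using a first-order form of Sonin's argument.

(i) For a real radial standing-wave profile of NLS with a focusing power nonlinearity and a repulsive $C^1$ radial potential, each local maximum of the modulus bounds the modulus at all larger radii. This is read off from a monotone majorant.

(ii) The eigenvalue density of an $n\times n$ GUE matrix is largest exactly at the zero, or pair of zeros, of the $n$th Hermite polynomial nearest the origin. This follows from a telescoping sum and an integration by parts.
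\end{abstract}

\maketitle

\section{Introduction}

The paper \cite{KV} of Killip and Vi\c{s}an has two main theorems. One says that the successive peaks of a radial soliton in a repulsive potential do not increase; the other finds the maximum of the GUE eigenvalue density. This note proves both in full. We know of no earlier proofs besides the original ones.

The idea behind those proofs, and behind ours, is due to Sonin \cite{Sonin}; see \cite[\S7.31]{Szego}. If $y''+\phi y=0$, with $\phi$ positive and increasing, then $y^2+(y')^2/\phi$ is a non-increasing majorant of $y^2$ that touches it at each critical point of $y$. Hence the peaks of $|y|$ cannot grow.

The equation enters this reasoning only through the relation $K'+\phi u'=0$ between $u=y^2$ and $K=(y')^2$. Indeed, for any $C^1$ functions $u$, $K$, and $\phi>0$, differentiation shows that
\begin{equation}\label{E:Sonin}
K'+\phi u'\leq 0 \quad\implies\quad
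\Bigl(u+\frac K\phi\Bigr)'\leq-\frac{\phi'K}{\phi^2}
\qtq{and} (K+\phi u)'\leq\phi' u.
\end{equation}
Nothing here requires $K$ to be the square of a derivative. Our simplifications come from choosing it differently, so as to bound the function of interest at every point at once. By contrast, both proofs in \cite{KV} list the local maxima and compare each with the next.

Section~\ref{S:2} treats solitons. The energy used in \cite{KV} need not be monotone. The authors therefore argue by contradiction, estimate its growth between consecutive peaks, and then study an auxiliary function attached to each peak. We put the nonlinearity into $K$, normalized so that $K\geq0$. The first conclusion of \eqref{E:Sonin} then applies just as it does to a linear equation.

Section~\ref{S:3}, which is independent of Section~\ref{S:2}, treats the GUE. The proof in \cite{KV} differentiates the Christoffel--Darboux formula, classifies the critical points by interlacing, expresses the peak heights as squared slopes of a Hermite function, and compares these slopes through a second-order differential equation. We take $K$ to be the eigenvalue density itself, and none of these steps is then needed to locate the maximum. A short algebraic identity gives its value afterwards.

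\section{The envelope of a radial soliton}\label{S:2}

Fix $d\geq1$, $p>0$, and $\omega\in\R$. Substituting $\psi(t,x)=e^{i\omega t}y(|x|)$ into the focusing equation $i\partial_t\psi=-\Delta\psi+V(|x|)\psi-|\psi|^p\psi$ on $\R^d$ gives
\begin{equation}\label{E:ode}
y''+\tfrac{d-1}{r}\,y'=\bigl(V(r)+\omega-|y|^p\bigr)y \quad\text{for $r>0$,}\qquad y'(0)=0.
\end{equation}
We assume that $V\in C^1([0,\infty))$ is \emph{repulsive}, meaning that $V'\leq0$. No decay is required of $y$.

Nonlinear versions of Sonin's theorem have a long history; see, for example, Bihari \cite{Bihari} and Bartu\v{s}ek \cite{Bartusek}. The latter assumes that the force always points toward $y=0$, which fails in \eqref{E:ode} for small $|y|$ wherever $V+\omega>0$. We shall measure the potential energy from a positive reference height $\mu$. Energies normalized in this way also appear in the work of Chen and Wang \cite[Proposition~2.4]{CW}, who compare consecutive peaks for an attractive inverse-square potential.

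The last sentence of the following statement is \cite[Theorem~2.1]{KV}.

\begin{thm}\label{T:ode}
Let $y\in C^2([0,\infty))$ be a real solution of \eqref{E:ode}, with $p>0$ and $V$ repulsive. If $|y|$ has a local maximum at $a\geq0$, then $|y(r)|\leq|y(a)|$ for all $r\geq a$. In particular, the heights of the successive local maxima of $|y|$ are non-increasing.
\end{thm}

\begin{proof}
Write $m=|y(a)|$. If $m=0$, then $y$ vanishes on an interval, and so everywhere by ODE uniqueness. Suppose that $m>0$. At $a$ we have $y'=0$ and $yy''\leq0$, and the left side of \eqref{E:ode} equals $y''(a)$ (or tends to $d\,y''(0)$, if $a=0$). Thus $V(a)+\omega\leq m^p$.

Given $\mu>m$, define
$$
\phi(r):=\mu^p-V(r)-\omega \qtq{and} K(r):=y'(r)^2+\int_{y(r)^2}^{\mu^2}\bigl(\mu^p-s^{p/2}\bigr)\,ds.
$$
On $[a,\infty)$ we have $\phi'\geq0$ and $\phi\geq\mu^p-m^p>0$. Also $K\geq0$, whatever the size of $y$, because the integrand has the sign of $\mu^2-s$. By \eqref{E:ode},
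$$
K'+\phi\,(y^2)'=2y'\bigl[y''+(|y|^p-V-\omega)y\bigr]=-\tfrac{2(d-1)}{r}\,(y')^2\leq0.
$$
So $y^2+K/\phi$ is non-increasing on $[a,\infty)$, by \eqref{E:Sonin}. For $r\geq a$, this gives
$$
y(r)^2\leq m^2+\frac{K(a)}{\phi(a)}
\leq m^2+\int_{m^2}^{\mu^2}\frac{\mu^p-s^{p/2}}{\mu^p-m^p}\,ds\leq\mu^2,
$$
since the last integrand is at most one. Now let $\mu\downarrow m$.
\end{proof}

The local maxima need not be strict or isolated. Moreover, when $a>0$, the proof makes no reference to the origin. It therefore covers the two further applications in \cite[\S2]{KV} without change: odd solutions on the line, and planar vortices $y(r)e^{i\ell\theta+i\omega t}$, whose effective potential $V(r)+\ell^2/r^2$ is again non-increasing.

\section{The peak of the GUE density}\label{S:3}

A GUE matrix is a random $n\times n$ hermitian matrix $M$ with density proportional to $\exp(-\frac12\tr M^2)$. Its \emph{eigenvalue density} is the continuous function $R_n$ whose integral over any interval is the expected number of eigenvalues in that interval. As explained in \cite[\S3]{KV}, maximizing $R_n$ identifies the scalar matrices most likely to be nearly singular after GUE noise is added.

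Let $w(x)=(2\pi)^{-1/2}e^{-x^2/2}$. The one fact we quote from random matrix theory is that the unordered eigenvalues of $M$ have joint density proportional to
\begin{equation}\label{E:Weyl}
\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j w(\lambda_j);
\end{equation}
see \cite[Theorem~2.5.2]{AGZ}.

The Hermite polynomials, orthonormal with respect to $w(x)\,dx$, are given by
\begin{equation}\label{E:Hdef}
p_k=\frac{(-1)^k}{\sqrt{k!}}\,\frac{w^{(k)}}{w},
\qtq{or equivalently,} \sum_{k\geq0}p_k(x)\frac{t^k}{\sqrt{k!}}=e^{xt-t^2/2}.
\end{equation}
The polynomial $p_k$ has degree $k$ and the parity of $k$. Its zeros are real and simple, by Rolle's theorem applied to the successive derivatives of $w$. The two formulas in \eqref{E:Hdef} give, respectively,
\begin{equation}\label{E:ladder}
(p_kw)'=-\sqrt{k+1}\,p_{k+1}w \qtq{and} p_{k+1}'=\sqrt{k+1}\,p_k.
\end{equation}

Both identities in the next lemma are classical, as are their proofs; see \cite[\S5.2]{Mehta} and \cite[\S\S1--2]{HT}. The second is also the starting point in \cite{KV}. We write it in the form $K'+\phi u'=0$.

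\begin{lmm}\label{L:R}
For every $n\geq1$,
$$
R_n=w\sum_{k=0}^{n-1}p_k^2 \qtq{and} R_n'+\tfrac12 w\,(p_n^2)'=0.
$$
\end{lmm}

\begin{proof}
Row operations on the Vandermonde determinant show that \eqref{E:Weyl} is proportional to $(\det[p_{i-1}(\lambda_j)])^2\prod_j w(\lambda_j)$. Expand the square as a sum over pairs of permutations and integrate out $\lambda_2,\ldots,\lambda_n$. By orthonormality, only pairs of equal permutations survive, leaving a constant multiple of $w\sum_{k<n}p_k^2$. The condition $\int R_n=n$ fixes the constant.

Next, \eqref{E:ladder} gives
$$
(p_k^2w)'=p_k'\,p_kw+p_k\,(p_kw)'=w\,\bigl(p_kp_k'-p_{k+1}p_{k+1}'\bigr).
$$
The sum over $0\leq k<n$ telescopes to $-wp_np_n'$, since $p_0'=0$.
\end{proof}

The following is \cite[Theorem~3.4]{KV}, with the strict inequality stated for both parities of $n$.

\begin{thm}\label{T:GUE}
Let $n\geq1$ and let $x_n$ be the smallest non-negative zero of $p_n$, so that $x_n=0$ exactly when $n$ is odd. Then
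$$
R_n(x)<R_n(\pm x_n)=n\,p_{n-1}(x_n)^2\,w(x_n)\quad\text{for all real $x\neq\pm x_n$.}
$$
For $n=2k+1$, the maximum is
$$
R_n(0)=\frac1{\sqrt{2\pi}}\,\frac{(2k+1)!}{2^{2k}(k!)^2}
=\frac{\sqrt n}{\pi}\exp\bigl\{\tfrac1{4n}+O(n^{-3})\bigr\}.
$$
\end{thm}

\begin{proof}
\emph{Location.} As $R_n$ is even, we need only consider $x\geq0$. For $x>x_n$, use Lemma~\ref{L:R} and integrate by parts:
\begin{equation}\label{E:deficit}
2\bigl[R_n(x_n)-R_n(x)\bigr]=\int_{x_n}^x w\,(p_n^2)'\,dt
=w(x)p_n(x)^2+\int_{x_n}^x t\,w\,p_n^2\,dt>0.
\end{equation}
This settles odd $n$. For even $n$, we also have $p_n(x)^2=c\prod_j(z_j^2-x^2)^2$, where $c>0$ and the $z_j\geq x_n$ are the positive zeros of $p_n$. Thus $(p_n^2)'<0$ on $(0,x_n)$, and so $R_n$ is strictly increasing on $[0,x_n]$, again by Lemma~\ref{L:R}.

\emph{Value.} Put $D_k=(p_k')^2-xp_kp_k'+kp_k^2$. By \eqref{E:ladder}, we have $\sqrt{k+1}\,p_{k+1}=xp_k-p_k'$ and
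$$
D_{k+1}=(k+1)p_k^2-xp_k(xp_k-p_k')+(xp_k-p_k')^2=D_k+p_k^2.
$$
As $D_0=0$, we get $R_n=wD_n$, a form of the confluent Christoffel--Darboux identity. At a zero of $p_n$, this reads $R_n=w\,(p_n')^2=n\,p_{n-1}^2w$.

Finally, let $n=2k+1$. Setting $x=0$ in \eqref{E:Hdef} gives $p_{2k}(0)^2=(2k)!/[2^{2k}(k!)^2]$. Together with the duplication formula $\sqrt\pi\,n!=2^n\,k!\,\Gamma(\frac n2+1)$, this yields
$$
\sqrt{2\pi}\,R_n(0)=\frac{(2k+1)!}{2^{2k}(k!)^2}=\frac{2^{n+1}\,\Gamma(\frac n2+1)^2}{\pi\,\Gamma(n+1)}.
$$
By Stirling's formula $\Gamma(s+1)=\sqrt{2\pi s}\,(s/e)^s\exp\{\frac1{12s}+O(s^{-3})\}$, the right side equals $\sqrt{2n/\pi}\,\exp\{\frac1{3n}-\frac1{12n}+O(n^{-3})\}$, as required.
\end{proof}

Formula \eqref{E:deficit} is the integrated form of the second conclusion in \eqref{E:Sonin}: it says that $R_n+\frac12wp_n^2$ decreases. In hindsight, the identity $R_n=wD_n$ shows that this function is a constant multiple of the energy that \cite{KV} obtains from the differential equation for $p_ne^{-x^2/4}$. Written in the present form, it visibly dominates $R_n$ everywhere and its derivative comes from a telescoping sum. This is why neither that differential equation nor a classification of critical points is needed.

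Like \cite[Theorem~3.4]{KV}, Theorem~\ref{T:GUE} concerns only scalar shifts of a GUE matrix. We make no claim about general shifts or other ensembles, which are the subject of \cite[Conjecture~3.5]{KV}.

\begin{thebibliography}{9}

\bibitem{AGZ} G.~W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An introduction to random matrices.} Cambridge University Press, Cambridge, 2010.

\bibitem{Bartusek} M. Bartu\v{s}ek, \emph{Monotonicity theorems concerning differential equations $y''+f(t,y,y')=0$.} Arch. Math. (Brno) \textbf{12} (1976), no.~4, 169--178.

\bibitem{Bihari} I. Bihari, \emph{Oscillation and monotonity theorems concerning non-linear differential equations of the second order.} Acta Math. Acad. Sci. Hungar. \textbf{9} (1958), 83--104.

\bibitem{CW} W. Chen and Z. Wang, \emph{Uniqueness of prescribed-node radial bound states for a nonlinear Schr\"odinger equation with harmonic potential.} Preprint (2026), arXiv:2612.18037.

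\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, \emph{Random matrices with complex Gaussian entries.} Expo. Math. \textbf{21} (2003), 293--337.

\bibitem{KV} R. Killip and M. Vi\c{s}an, \emph{Sonin's argument, the shape of solitons, and the most stably singular matrix.} RIMS K\^oky\^uroku Bessatsu \textbf{B74} (2019); arXiv:1811.01836.

\bibitem{Mehta} M.~L. Mehta, \emph{Random matrices.} Second edition. Academic Press, Boston, MA, 1991.

\bibitem{Sonin} N.~J. Sonin, \emph{On the precision of the determination of limiting values of definite integrals.} Zapiski Akademii Nauk \textbf{69} (1892), 1--30.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal polynomials.} Fourth edition. American Mathematical Society, Providence, RI, 1975.

\end{thebibliography}

\end{document}
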